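# Optimal Bases for Distribution Approximation with Integer Log-Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution $\mathbf t$ on $n$ symbols is to be approximated by a distribution $\mathbf p$ whose $n$ masses are integer powers of a base $\beta>1$ and sum to exactly one. The cost is the informational divergence $\mathbb D(\mathbf t\Vert\mathbf p)$, in the worst case over $\mathbf t$. It is shown that, if one base must serve all alphabet sizes, the optimal choice is the plastic number $\rho\approx1.3247$, whose error is exactly $\log\rho$ (0.406 bit). Every base that is not a root of $\rho$ has error above $\log(4/3)$, and this constant is sharp. Exactly five bases satisfy the Huffman-type bound $\log\beta$ on all alphabets. For each fixed $n\ge2$, the error is bounded away from zero uniformly in $\beta$. In contrast, there are bases arbitrarily close to one whose error equals $\log\beta$ on all sufficiently large alphabets.

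## I. Introduction

This paper studies probabilistic models that are stored as integer log-probabilities. Let $\mathbf t=(t_1,\dots,t_n)$ be a *target distribution* with positive masses, and let $\beta>1$ be a *base*. We approximate $\mathbf t$ by an element of

$$\mathcal L_n(\beta):=\Big\{(\beta^{-c_1},\dots,\beta^{-c_n}):\ c_i\in\mathbb N_0,\ \sum_{i=1}^n\beta^{-c_i}=1\Big\},$$

which we call a *$\beta$-adic distribution*. With $\mathbb D(\mathbf t\Vert\mathbf p):=\sum_i t_i\log(t_i/p_i)$ and natural logarithms, the worst-case errors are

$$R_n(\beta):=\sup_{\mathbf t}\min_{\mathbf p\in\mathcal L_n(\beta)}\mathbb D(\mathbf t\Vert\mathbf p),\qquad R(\beta):=\sup_{n\ge2}R_n(\beta).$$

We put $R_n(\beta)=\infty$ if $\mathcal L_n(\beta)$ is empty. The set $\mathcal L_n(\beta)$ is finite: in decreasing order, each mass is at least $1/n$ of what its predecessors leave. By continuity, the supremum may therefore include targets with zero masses.

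Fixed-point log-probabilities are used, e.g., in Bayesian network classifiers [2], where variables with different alphabet sizes share one number format. Geiger and Böcherer [1, Sec. IV] formulated the problem of rounding log-probabilities to multiples of $1/M$ under exact normalization. They observed that Huffman coding solves the case $\beta=2$. We ask which base one should use.

If the masses only had to sum to at most one, rounding them down would give an error of at most $\log\beta$, which vanishes as $\beta\to1$. The target $(1,0,\dots,0)$ shows that

$$R_n(\beta)\ge\log\beta\qquad(n\ge2).\tag{1}$$

Equality in (1) thus means that this guarantee survives exact normalization. For $\beta=2$, it is the one-bit redundancy bound for Huffman codes.

For $M$-type distributions, the main subject of [1], the worst-case error is now known to be $\log\frac{M}{M-n+1}$ [3], [4]. In the logarithmic setting, the closest results concern prefix codes with unequal letter costs. Horibe's bound for costs 1 and 2 [5] amounts to equality in (1) for the golden ratio. The general redundancy bounds of Mehlhorn [6] and of Golin and Li [7, Thm. 3] are never below one bit. Handelman [8] showed that a Perron number without further positive conjugates admits some $\beta$-adic distribution, but did not prescribe the number or the sizes of its masses. Bases of logarithmic number systems were compared experimentally in [9], without a normalization constraint. We are not aware of earlier work that optimizes the base under this constraint.

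The paper makes three contributions. Sec. II gives a greedy splitting algorithm with a tight worst-case bound. Sec. III proves a converse that holds for all $\beta$-adic distributions, whether or not they come from a code tree. This identifies the minimizers of $R(\beta)$ and all bases that attain (1) for every $n$. Sec. IV shows that every fixed alphabet size has a positive error floor, and constructs bases arbitrarily close to one that attain (1) for all large $n$.

## II. Greedy Splitting

The *plastic number* $\rho$ is the real root of $\rho^3=\rho+1$. It splits a unit mass in two ways:

$$\rho^{-2}+\rho^{-3}=1,\qquad \rho^{-1}+\rho^{-5}=1.\tag{2}$$

In base 2, one can round all masses down and then enlarge some of them until they sum to one. This fails in other bases.

**Example 1.** Let $\beta=\rho$ and $\mathbf t=(1/3,1/3,1/3)$. Rounding down gives the exponents $(4,4,4)$, with total mass $0.974$. Lowering a single exponent already gives $1.080$. The exponents $(3,4,5)$ are exactly normalized and have error $0.026$.

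We therefore build $\mathbf p$ from the top. Consider one of the two settings

- (a) $x\in[1/2,3/4]$ and $\mathcal S=\{x,1-x\}$,
- (b) $x=\rho^{-1}$ and $\mathcal S=\{\rho^{-1},\rho^{-2},\rho^{-3},\rho^{-5}\}$.

Put $y:=1-x$ and $\lambda:=\log(1/x)$. Write $\mathbb D_2(u\Vert s)$ for the divergence between $(u,1-u)$ and $(s,1-s)$.

---

**Algorithm 1.** Greedy Splitting

1. Sort $t_1\ge\dots\ge t_n$ and set $T_k=t_1+\dots+t_k$. If $n=1$, return $(1)$.
2. Choose $k\in\{1,\dots,n-1\}$ and $s\in\mathcal S$ minimizing $\mathbb D_2(T_k\Vert s)-\lambda t_k$.
3. Recursively approximate $(t_1,\dots,t_k)/T_k$ by $\mathbf p'$ and $(t_{k+1},\dots,t_n)/(1-T_k)$ by $\mathbf p''$.
4. Return $\mathbf p=(s\mathbf p',(1-s)\mathbf p'')$.

---

The set $\mathcal S$ is closed under $s\mapsto1-s$. Hence the output is $\beta$-adic whenever $\mathcal S$ consists of powers of $\beta$.

**Proposition 1.** *In settings (a) and (b), the output of Algorithm 1 satisfies*

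$$\mathbb D(\mathbf t\Vert\mathbf p)\le(1-t_n)\log\frac1x .$$

*Proof.* See Appendix A. ∎

**Remark 1.** Splitting a sorted list near a prescribed ratio goes back to Fano's code. An analysis by the chain rule appears in [5], [6]. The algorithm need not be optimal for an individual target.

**Remark 2.** In setting (a), the algorithm builds a binary prefix code with letter costs $\log(1/x)$ and $\log(1/y)$. So the redundancy is at most the cost of the cheaper letter for all cost ratios up to $\log4/\log(4/3)\approx4.82$. Horibe [5] proved this for ratio 2. For larger ratios, no prefix code meets this bound near the target $(1/2,1/2,0)$, by the computation (3) below.

## III. One Base for All Alphabets: Optimality of the Plastic Number

Adding fractional bits to the log-probabilities need not help.

**Example 2.** For $\beta=e^{1/M}$ and $n\ge2$, the set $\mathcal L_n(\beta)$ is empty, because $\beta$ is transcendental. For $\beta=2^{1/M}$, the numbers $1,\beta,\dots,\beta^{M-1}$ are linearly independent over $\mathbb Q$. Since positive terms cannot cancel, $\mathcal L_n(2^{1/M})=\mathcal L_n(2)$.

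If $\mathcal L_2(\beta)$ is not empty, let $x(\beta)$ be the largest mass that occurs in it. The target $(1,0)$ favors a large $x(\beta)$. The next lemma shows that, with one exception, a large $x(\beta)$ is harmful on three symbols.

**Lemma 1.** *Suppose that $x=x(\beta)>3/4$ and $x\ne1/\rho$. Then every $\mathbf p\in\mathcal L_3(\beta)$ satisfies $p_1p_2\le x^2(1-x)$.*

*Proof.* See Appendix B. ∎

**Proposition 2 (Optimal Base).** *Let $\beta>1$.*

1. *If $\beta=\rho^{1/M}$ for a positive integer $M$, then $R(\beta)=\log\rho$.*
2. *For every other base, $\max\{R_2(\beta),R_3(\beta)\}>\log(4/3)>\log\rho$.*
3. *If $\mathcal L_2(\beta)\neq\emptyset$ and $x(\beta)\le3/4$, then $R(\beta)=\log(1/x(\beta))$.*

*Proof.* If $\mathcal L_2(\beta)$ is empty, then $R_2(\beta)=\infty$, and $\beta$ is not a root of $\rho$. Otherwise let $x=x(\beta)$. The target $(1,0)$ gives $R_2(\beta)\ge\log(1/x)$. Moreover $x\neq3/4$, because $x$ is either $1/2$ or an algebraic integer. There are three cases.

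If $x<3/4$, Proposition 1 gives $R(\beta)=R_2(\beta)=\log(1/x)>\log(4/3)$. If $x=1/\rho$, it gives $R(\beta)=\log\rho$. In the remaining case, Lemma 1 and the target $(1/2,1/2,0)$ give

$$R_3(\beta)\ge-\frac12\log\big(4x^2(1-x)\big)>-\frac12\log\frac9{16}=\log\frac43,\tag{3}$$

since $x^2(1-x)$ decreases on $[2/3,1]$.

In the second case, $\beta$ is a root of $\rho$. Conversely, a root of $\rho$ has $R(\beta)\le\log\rho$ by Proposition 1, so it falls into the second case. ∎

**Corollary 1.** *Equality holds in (1) for all $n\ge2$ if and only if $\beta^b=\beta^{b-1}+1$ for some $b\in\{1,\dots,5\}$.*

*Proof.* Equality for $n=2$ forces $x(\beta)=1/\beta$, i.e., $\beta^{-1}+\beta^{-b}=1$ for some $b$. For $b\le4$ we have $1/\beta<3/4$, and $b=5$ gives $\rho$. In these cases $R(\beta)=\log\beta$ by Proposition 2. For $b\ge6$ we have $\beta<\rho$, hence $R(\beta)\ge\log\rho>\log\beta$. ∎

**Table I.** The bases that attain (1) on every alphabet.

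| $b$ | $\beta$ | $R(\beta)$ in bits | Refs |
|---|---|---|---|
| 1 | 2 | 1 | Huffman coding |
| 2 | 1.6180 | 0.6942 | [5] |
| 3 | 1.4656 | 0.5515 | This work |
| 4 | 1.3803 | 0.4650 | This work |
| 5 | 1.3247 | 0.4057 | This work |

We will twice use a theorem of Evertse, Schlickewei, and Schmidt [10, Thm. 1.1]. In a subgroup of $(\mathbb C^*)^n$ of finite rank $r$, the equation $p_1+\dots+p_n=1$ has at most

$$\exp\big((6n)^{3n}(r+1)\big)\tag{4}$$

solutions without a vanishing subsum.

**Remark 3.** The constant $\log(4/3)$, or 0.4150 bit, is the infimum of $R(\beta)$ over the bases that are not roots of $\rho$. Indeed, as $b/a\ge1$ ranges over the rationals, the solutions of $x+x^{b/a}=1$ are dense in $[1/2,1]$. For $x\le3/4$, the base $\beta=x^{-1/a}$ has $R(\beta)\le\log(1/x)$ by Proposition 1. By (4), only finitely many $x$ have both $x$ and $1-x$ equal to rational powers of $\rho$. Now let $x\uparrow3/4$ while avoiding these.

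## IV. Fixed and Large Alphabets

The converse in Proposition 2 uses only two and three symbols. One may thus hope to do better by tuning the base to a given $n$. Even then, the error cannot be made arbitrarily small.

**Proposition 3.** *For every $n\ge2$, $\inf_{\beta>1}R_n(\beta)>0$.*

*Proof.* Let $\nu$ be the bound (4) for $r=n$. It does not depend on $\beta$. Positive solutions have no vanishing subsum, so $|\mathcal L_n(\beta)|\le\nu$. Hence some $t_1\in[0,1]$ is at distance at least $1/(2\nu)$ from $p_1$ for all $\mathbf p\in\mathcal L_n(\beta)$. Pinsker's inequality gives $R_n(\beta)\ge1/(2\nu^2)$. ∎

As the alphabet grows, this floor disappears, and many more than five bases attain (1).

**Proposition 4 (Fine Bases).** *For every $\varepsilon>0$ there are $\beta\in(1,1+\varepsilon)$ and $n_0$ such that*

$$R_n(\beta)=\log\beta\qquad\text{for all }n\ge n_0 .$$

*In particular, $\inf_{\beta>1}R_n(\beta)\to0$ as $n\to\infty$.*

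*Proof.* See Appendix C. ∎

The difficulty is that $\sum_i z^{c_i}=1$ must hold at every algebraic conjugate $z$ of $1/\beta$. For a uniform target, most exponents of a good approximation are close together, and their terms must nevertheless cancel at these conjugates. We construct a base for which a slight spreading of the exponents achieves this cancellation.

## V. Outlook

Propositions 3 and 4 do not determine how fast $\inf_\beta R_n(\beta)$ decays, and we have not estimated the threshold $n_0$. A quantitative version would show for which alphabet sizes the finer bases are of practical use. The effect of a bounded range of exponents also remains to be studied.

The problem in [1] is stated for $\mathbb D(\mathbf p\Vert\mathbf t)$ and for the variational distance as well. We do not know the optimal bases for these costs. Nor do we know whether the best $\rho$-adic approximation of a given target can be computed in polynomial time.

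## Appendix: Proofs

### A. Proof of Proposition 1

We first show that a cheap split always exists.

**Lemma 2.** *For $n\ge2$, there are $k\in\{1,\dots,n-1\}$ and $s\in\mathcal S$ with $\mathbb D_2(T_k\Vert s)\le\lambda t_k$.*

*Proof.* Suppose first that $t_1<y$. Let $j$ be the least index with $T_j\ge y$. Then $2\le j<n$, since $T_j<2y\le1$. Choose $k\in\{j-1,j\}$ minimizing $\epsilon:=|T_k-y|$. We have $\epsilon\le t_j/2\le t_k/2$ and

$$y\ge T_{j-1}+\epsilon\ge t_j+\epsilon\ge3\epsilon .$$

Bounding the divergence by the $\chi^2$-divergence yields

$$\mathbb D_2(T_k\Vert y)\le\frac{\epsilon^2}{xy}\le\frac{t_k}{6x}\le\lambda t_k ,$$

where the last step uses $x\lambda\ge x(1-x)>1/6$.

If $t_1\ge y$, we take $k=1$. It suffices to cover $[y,1]$ by intervals on each of which one of the functions $\varphi_s(u):=\mathbb D_2(u\Vert s)-\lambda u$ is non-positive. These functions are convex, so we only check endpoints. In both settings, $\varphi_y(y)<0$ and $\varphi_x(1)=0$.

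In setting (a), use $s=y$ on $[y,1/2]$ and $s=x$ on $[1/2,1]$. Here

$$\varphi_y(1/2)=\varphi_x(1/2)=-\tfrac12\log(4y)\le0 .$$

In setting (b), use $s=\rho^{-5}$ on $[y,1/3]$, $s=\rho^{-3}$ on $[1/3,2/3]$, and $s=\rho^{-1}$ on $[2/3,1]$. Let $h$ be the binary entropy function. By (2), the three functions are

$$(1+3u)\lambda-h(u),\qquad2\lambda-h(u),\qquad5(1-u)\lambda-h(u).$$

At the respective endpoints $1/3$ and $2/3$, each is at most $2\lambda-h(1/3)$. This is negative because $\rho^2<1.76<3\cdot2^{-2/3}$. ∎

We now use induction on $n$, the case $n=1$ being trivial. By the chain rule, Lemma 2, and the induction hypothesis,

$$\mathbb D(\mathbf t\Vert\mathbf p)\le\lambda t_k+\lambda(T_k-t_k)+\lambda(1-T_k-t_n)=\lambda(1-t_n).\qquad∎$$

### B. Proof of Lemma 1

We use Ljunggren's theorem [11]: after its cyclotomic factors are removed, a trinomial $z^b\pm z^a\pm1$ with $b>a>0$ is irreducible or constant. The comparison of coefficient norms below is also his device. Related exceptional properties of $\rho$ appear in [12], [13].

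Let $q=1/\beta$, $x=q^a$, $1-x=q^b$, and $f:=b-a$. Since $x^4>1/4>1-x$, we have $b>4a$. Since $x\ne1/\rho$, (2) gives $b\ne5a$. Let $q^c+q^d+q^e=1$ with $1\le c\le d\le e$. We have to prove

$$c+d\ge2a+b.\tag{5}$$

Note that $c<f$, because $q^c\ge1/3>(1-x)/x=q^f$.

Define

$$T=1-z^a-z^b,\qquad T^*=-z^bT(1/z)=1+z^f-z^b,\qquad Q=1-z^c-z^d-z^e .$$

The non-cyclotomic part of $T$ is irreducible and vanishes at $q$, so it divides $Q$. The cyclotomic part divides $T^*$. Thus there is $W\in\mathbb Z[z]$ with

$$WT=QT^*.\tag{6}$$

The polynomials $W$ and $Q$ have the same degree, leading coefficient, and constant term, and $W(1)=2$. Since $|W|=|Q|$ on the unit circle, their coefficients have the same sum of squares.

If $d=e$, then $W=1\pm z^k-2z^e$ or $W=1-3z^e$, which contradicts $W(1)=2$. Hence $d<e$ and

$$W=1+V-z^e,$$

where $V$ has exponents strictly between $0$ and $e$, and $V(1)=2$. The squared coefficients of $V$ sum to $4$ if $c=d$, and to $2$ if $c<d$.

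Let subscripts denote coefficients, and let $[\,\cdot\,]$ denote an indicator. By (6),

$$W_j-W_{j-a}=Q_j+Q_{j-f}\qquad(j<b).\tag{7}$$

Since $c<f$, it follows that

$$V_j=[a\mid j]\quad(0<j<c),\qquad V_c=[a\mid c]+Q_c .\tag{8}$$

*Case $c=d$.* Either $V=2z^k$, or $V$ has three coefficients $1$ and one coefficient $-1$. Since $Q_c=-2$, (8) shows that $a\mid c$ and that $V_c=-1$ is the only negative coefficient of $V$. Equation (7) with $j=c+a$ gives $V_{c+a}=-1+[f=c+a]$. Therefore $f=c+a$, i.e., $b=c+2a$. As $b>4a$ and $b\ne5a$, we get $c\ge4a$. Thus $c+d\ge c+4a=2a+b$.

*Case $c<d$.* Now $V=z^k+z^l$ with $k<l$, and (8) gives $c\in\{a,2a,3a\}$. If $c=a$, then $(q^{d-b},q^{e-b})\in\mathcal L_2(\beta)$. The maximality of $x$ gives $d-b\ge a$, which is (5).

Otherwise $k=a$. Expanding (6) gives the equality of multisets

$$\{k,l,c,d,e+a,c+f,d+f,e+f\}=\{a,f,k+a,l+a,k+b,l+b,c+b,d+b\}.\tag{9}$$

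If $c=3a$, then $l=2a$, and (9) reduces to

$$\{d,e+a,d+f,e+f\}=\{f,a+b,3a+b,d+b\}.$$

The minima give $d=f$, and the maxima then give $e=b$. What remains is $2f=3a+b$, i.e., $b=5a$, which is excluded.

If $c=2a$, then (9) reduces to

$$\{l,d,e+a,d+f,e+f\}=\{f,l+a,l+b,2a+b,d+b\}.$$

The minima give $\min\{l,d\}=f$. So all entries on the right other than $f$ are at least $b$. Hence either $d\ge b$, which is (5), or $d=f$.

If $d=f$, the maxima give $e+f=l+b$, and we are left with

$$\{l,l+2a,2f\}=\{l+a,2a+b,f+b\}.$$

Comparing sums gives $l=2a+b$. Then $\{4a+b,2f\}=\{3a+b,f+b\}$, so $2f=3a+b$. This is again the excluded case $b=5a$. ∎

### C. Proof of Proposition 4

Lemma 3 constructs the base, and Lemma 4 constructs a cheap way to spread exponents. Lemma 5 turns these into exactly normalized distributions. The first construction follows the classical idea of approximating by integer polynomials on a lemniscate, cf. [14].

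**Lemma 3.** *For every sufficiently large integer $N$ there is $P\in\mathbb Z[z]$ of degree $O(N^{5/3})$, with $P(0)=1$ and $P(1)=-1$, such that:*

1. *$P$ has exactly one positive zero $q$. It is simple, and $|q-(1-2/N)|<N^{-2}$.*
2. *Every other zero $\zeta$ satisfies $|\zeta^N(\zeta-1)|>1/2$.*

*Proof.* Let $Y=z^N(z-1)$ and $\Omega_s=\{|Y|\le s\}$. On $\Omega_1$ we have $|z|\le2$ and $|z^{N-1}(z-1)|\le2$. We also have $|z|^N\le N$ there, as one sees by distinguishing whether $|z|\le1+1/N$. Thus $|Y'|\le3N$ on $\Omega_1$. So every disc of radius $1/(24N)$ centered in $\Omega_{3/4}$ lies in $\Omega_{7/8}$.

Let $\xi_i=1$ if $i\equiv1\pmod{N+1}$, and $\xi_i=0$ otherwise. Put $B_j=\prod_{i=0}^{j-1}(z-\xi_i)$. Then $B_{j+N+1}=YB_j$, and $|B_j|\le2\max\{1,|Y|\}$ on $\mathbb C$ for $j\le N$. The Newton coefficients of a function $f$ analytic near $\Omega_{3/4}$ are

$$a_j(f)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_{3/4}}\frac{f(w)}{B_{j+1}(w)}\,dw .\tag{10}$$

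They depend only on $f$ modulo $B_{j+1}$. By Hermite's remainder formula, $f=\sum_k u_kY^k$ on $\{|Y|<3/4\}$, where $u_k=\sum_{j=0}^Na_{k(N+1)+j}(f)B_j$.

*Step 1: A function with one zero and integer Newton coefficients.* Let $q_0=1-2/N$ and $f_1(z)=(1-z/q_0)(N/2-1)^z$. Then $f_1(0)=1$ and $f_1(1)=-1$, so $a_0=1$ and $a_1=-2$. For $j\ge2$, let $f_j=f_{j-1}e^{\gamma_jB_j}$ with real $\gamma_j$. This leaves $a_0,\dots,a_{j-1}$ and the values at $0$ and $1$ unchanged. Since $B_{j+1}$ divides $B_j^2$,

$$a_j(f_j)=a_j(f_{j-1})+\gamma_jf_1(\xi_j)=a_j(f_{j-1})\pm\gamma_j .$$

Choose $\gamma_j$ by unbiased randomized rounding. Then $a_j(f_j)\in\mathbb Z$, $|\gamma_j|\le1$, and $\gamma_j$ has mean zero given its predecessors. The series $g=\sum_{j\ge2}\gamma_jB_j$ converges locally uniformly on $\{|Y|<1\}$. The function $f=f_1e^g$ has $u_k\in\mathbb Z[z]$ for all $k$.

On $\Omega_{7/8}$ we have $\sum_j|B_j|^2=O(N)$. By Hoeffding's lemma, $\mathbb E\cosh(\operatorname{Re}g/\sqrt N)=O(1)$ uniformly there. Fix an outcome for which the area integral of $\cosh(\operatorname{Re}g/\sqrt N)$ over $\Omega_{7/8}$ is $O(1)$. This function is subharmonic, so the discs above show that it is $O(N^2)$ on $\Omega_{3/4}$. Hence $|\operatorname{Re}g|=O(\sqrt N\log N)$ on $\Omega_{3/4}$.

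The contour in (10) is an algebraic curve of degree $2N+2$ inside $\{|z|\le2\}$. By Crofton's formula, its length is $O(N)$. On it, $|1/B_{j+1}|\le N(4/3)^{k+1}$ for $k=\lfloor j/(N+1)\rfloor$. Thus there is $\Lambda=e^{O(\sqrt N\log N)}$ with

$$|f|\ge\frac{|z-q_0|}{\Lambda}\ \text{ on }\Omega_{3/4},\qquad|u_k|\le\Lambda\Big(\frac43\Big)^k\max\{1,|Y|\}\ \text{ on }\mathbb C.\tag{11}$$

*Step 2: Truncation.* Let $K=\lceil N^{2/3}\rceil$, so that $\Lambda=e^{o(K)}$. Put $C=\lceil(7/4)^K\rceil$ and

$$P=\sum_{k<K}u_kY^k-CY^K .$$

This polynomial has degree $K(N+1)$ and agrees with $f$ at $0$ and $1$. On $\Omega_{1/2}$, for large $N$,

$$|f-P|\le3\Lambda(2/3)^K+C2^{-K}<N^{-2}/\Lambda .$$

By (11), all zeros of $P$ in $\Omega_{1/2}$ satisfy $|z-q_0|<N^{-2}$. By Rouché's theorem, this disc contains exactly one zero $q$, which is therefore real and simple.

A positive number outside $\Omega_{1/2}$ has $z>1$ and $Y>1/2$. If $Y\le2/3$, then $f(z)<0$, and (11) gives

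$$P\le f+\big(9\Lambda(4/3)^K-C\big)Y^K<0.$$

If $Y\ge2/3$, then $\max\{1,Y\}Y^k\le(3/2)^{K-k}Y^K$ for $k<K$, so

$$P\le\big(K\Lambda(3/2)^K-C\big)Y^K<0 .$$

Hence there is no further positive zero. ∎

From now on, let $\beta=1/q$, $\delta=\log\beta\sim2/N$, and $A=P/(1-\beta z)\in\mathbb R[z]$. By Lemma 3, a zero $\zeta$ of $A$ with $|\zeta|\le1$ has $|\zeta-1|>1/2$ and satisfies

$$|\zeta|^N>1/4,\qquad\operatorname{Re}\zeta<7/8.\tag{12}$$

Since $q^N\to e^{-2}<1/4$, all zeros of $A$ have modulus greater than $q$ for large $N$.

For a nonzero Laurent series $W$ with non-negative coefficients, convergent near $q$ and $1$, define

$$\Delta(W):=\log\frac{W(q)}{W(1)}+\delta\,\frac{W'(1)}{W(1)} .$$

If $W/W(1)$ is the generating function of a random exponent $J$, then $\Delta(W)=\log\mathbb E\,q^J-\mathbb E\log q^J$. Thus $\Delta$ is the cost of randomizing an exponent. It is additive under products and vanishes on monomials.

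**Lemma 4.** *For large $N$, there is a real polynomial $W$ divisible by $A$, with $\deg W\ge\deg P$, $W(1)=1$, and $\Delta(W)\le\delta/4$, whose coefficients of degrees $0,\dots,\deg W$ are all positive.*

*Proof.* *Step 1: Zeros outside the closed unit disc.* Let $\zeta$ be such a zero of $A$. It is not positive. If it is negative, it is a zero of $1+|\zeta|^{-k}z^k$ for every odd $k$. If $\arg\zeta\in(0,\pi)$, then for infinitely many $k$ the argument of $-\zeta^{-k}$ lies in $[0,\arg\zeta]$. For these $k$, both $\zeta$ and $\bar\zeta$ are zeros of some $1+uz^k+vz^{k+1}$ with non-negative $u,v=O(|\zeta|^{-k})$.

In both cases $\Delta\to0$ as $k\to\infty$. Taking a product, we obtain a polynomial $W_{\rm out}$ with non-negative coefficients, $W_{\rm out}(0)=1$, and $\Delta(W_{\rm out})\le\delta/8$. It vanishes at all these zeros, with multiplicities.

*Step 2: Zeros in the closed unit disc.* Let $Z$ be the multiset of these zeros of $A$. Put $r=1+1/N$, $m=\lceil N^{3/4}\rceil$, and

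$$\Psi=\Big(\frac{(1+z)^2}{4z}\Big)^m,\qquad W_0=\Psi\cdot\Big(1+\frac{N^{-3}}{1-z/r}\Big),\qquad\Theta=\prod_{\zeta\in Z}\frac{r(z-\zeta)}{r^2-\bar\zeta z}.$$

The Blaschke product $\Theta$ has modulus one on $|z|=r$. Let $\Pi$ be the sum of the principal parts of $W_0/\Theta$ at the points of $Z$. Then $\Theta\Pi$ is analytic on $|z|\le r$ and has real coefficients. The function $W_1:=W_0-\Theta\Pi$ vanishes on $Z$, with multiplicities.

To bound $\Pi$, fix $z$ with $|z|=r$. Choose $\sigma\in\{0.89,0.91\}$ with $|\operatorname{Re}z-\sigma|\ge0.01$, and let

$$\Gamma=\{w:\ 0.99\le|w|\le1.01,\ \operatorname{Re}w\le\sigma\}.$$

By (12), $Z\subset\Gamma$, and $\partial\Gamma$ has distance at least $0.005$ from $Z$ and from $z$. The residue theorem gives

$$\Pi(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Gamma}\frac{W_0(w)\,dw}{\Theta(w)(z-w)}+[z\in\Gamma]\,\frac{W_0(z)}{\Theta(z)} .$$

On $\Gamma$ we have $|1+w|^2/|4w|\le3.8401/3.96<0.97$, so $|W_0|\le2\cdot0.97^m$. On $\partial\Gamma$, by (12) and $|Z|=O(N^{5/3})$,

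$$|\Theta(w)|^{-2}=\prod_{\zeta\in Z}\Big(1+\frac{(r^2-|\zeta|^2)(r^2-|w|^2)}{r^2|w-\zeta|^2}\Big)\le e^{O(N^{2/3})}.$$

Hence $|\Theta\Pi|\le N^{-5}$ on $|z|=r$ for large $N$. By Cauchy's estimate, the $k$-th coefficient of $\Theta\Pi$ has modulus at most $N^{-5}r^{-k}$.

The coefficients of $W_0$ are positive for all $k\ge-m$. For $k\ge0$ they are at least $N^{-4}r^{-k}$, since the constant term of $\Psi$ is at least $1/(2m+1)\ge1/N$. Therefore $W_1$ has positive coefficients for all $k\ge-m$.

The coefficients of $W_1-\Psi$ are $O(N^{-3}r^{-k})$, and $r^m$ and $q^{-m}$ are bounded. So replacing $\Psi$ by $W_1$ changes the values at $q$ and $1$ by $O(N^{-2})$, and the derivative at $1$ by $O(N^{-1})$. Since $\Psi(1)=1$, $\Psi'(1)=0$, and $\Psi(q)=\cosh^{2m}(\delta/2)$, we obtain

$$\Delta(W_1)=O(m\delta^2+N^{-2})=o(\delta).$$

*Step 3: Passing to a polynomial.* Keep $N$ fixed. Truncate $W_1$ at degree $D$, and subtract the Hermite interpolant of the truncation on $Z$. This interpolant is real, has degree less than $|Z|$, and tends to zero as $D\to\infty$. So for large $D$, the result has positive coefficients, vanishes on $Z$, and has $\Delta\le\delta/8$. Take also $D\ge\deg P+\deg W_{\rm out}$. Multiplying by $z^mW_{\rm out}$ and normalizing gives $W$. ∎

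Fix $N$ so large that Lemmas 3 and 4 apply and $\delta\le2$. Constants may now depend on $N$.

**Lemma 5.** *Let $G\in\mathbb Z[z]$ with $\mu:=G(q)\in(0,1]$, and let $\eta>0$. There are $\theta>0$ and $n_0$ with the following property. For every target on $n\ge n_0$ symbols there are $c_i\in\mathbb N_0$ such that $p_i=q^{c_i}/\mu$ defines a distribution with*

$$\mathbb D(\mathbf t\Vert\mathbf p)\le\eta+\frac\delta2+\frac\delta2\sum_{i:\,t_i\ge\theta}t_i .$$

*Proof.* Let $\kappa=e^{-\eta/2}$ and $\gamma_0=\mu(1-\kappa)/3$. Let $\Vert P\Vert_1$ be the sum of the moduli of the coefficients of $P$. Choose $C_0$ such that all coefficients of $C_0W$ are at least $\Vert P\Vert_1+1$. Then choose $\ell_-\in\mathbb N$ with $C_0q^{\ell_-}/(1-q)\le\gamma_0$. Set

$$\theta=q^{\ell_-+1}W(q),\qquad\ell_+=\lceil3\log_\beta n\rceil,\qquad I=\{\ell_-,\dots,\ell_++\deg W\}.$$

Call the $\lceil\sqrt n\rceil$ least probable symbols *spare*. Call any other symbol *heavy* if $t_i\ge\theta$, and *light* otherwise. All estimates below hold for large $n$, uniformly in $\mathbf t$.

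*Step 1: A fractional allocation.* For heavy $i$, let $c_i$ be the least integer with $q^{c_i}\le\kappa\mu t_i$. Then

$$\log(\mu t_i)+\delta c_i\le\delta+\eta/2.\tag{13}$$

The polynomial $H=\sum_{i\text{ heavy}}z^{c_i}$ lies in a finite set that does not depend on $n$ or $\mathbf t$.

For light $i$, choose $\ell_i\in\mathbb Z$ and $\alpha_i\in[0,1]$ such that

$$S_i=z^{\ell_i}(1-\alpha_i+\alpha_iz)W\quad\text{satisfies}\quad S_i(q)=\kappa\mu\max\{t_i,n^{-2}\}.$$

Then $S_i(1)=1$ and $\ell_-\le\ell_i<\ell_+$. Hoeffding's lemma gives $\Delta(S_i)\le\delta^2/8+\delta/4\le\delta/2$. Thus

$$\log(\mu t_i)+\delta S_i'(1)=\log\frac{\mu t_i}{S_i(q)}+\Delta(S_i)\le\frac\eta2+\frac\delta2 .\tag{14}$$

Put $S=\sum_{i\text{ light}}S_i$.

*Step 2: Exact mass and exact count.* Let $F=C_0(z^{\ell_-}+\dots+z^{\ell_+})W$. Its coefficients on $I$ are at least $\Vert P\Vert_1+1$. Moreover $F(q)\le\gamma_0$ and $F(1)=O(\log n)$. Since $(H+S)(q)\le\kappa\mu(1+1/n)$, the remaining mass $\gamma:=(G-H-S-F)(q)$ lies in $[\gamma_0,1]$.

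For $L\in\mathbb N$, the Chinese remainder theorem gives a unique real polynomial $E_L$ of degree less than $\deg P$ with

$$z^LE_L\equiv G-H\pmod A,\qquad E_L(q)=0.$$

All zeros of $A$ have modulus greater than $q$. So multiplication by $z^{-1}$ on $\mathbb R[z]/(A)$ has spectral radius less than $\beta$, and the coefficients of $E_L$ are $o(\beta^L)$. We can therefore fix $L\ge\ell_-$, independently of $n$ and $\mathbf t$, such that

$$V=\gamma\beta^LW/W(q)+E_L$$

has non-negative coefficients. Note that $V(1)=O(1)$. Now let

$$X=H+S+F+z^LV+\tau\,(z^{\ell_+}-q^{\ell_+-L}z^L)W .$$

For every real $\tau$, we have $X\equiv G\pmod A$ and $X(q)=G(q)$, hence $X\equiv G\pmod P$. For $\tau=0$, we have $X(1)=n-\lceil\sqrt n\rceil+O(\log n)$. So some $\tau\in[0,2\sqrt n]$ gives $X(1)=n$.

For this choice, $\tau q^{\ell_+-L}\le1$. Hence $X-H-S$ is supported on $I$, and its coefficients there are at least $\Vert P\Vert_1$.

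*Step 3: Rounding.* Write $G-X=PU$. Since $P(0)=1$, the coefficients of $U$ of degree below $\ell_-$ are integers. Since $P(1)=-1$, the value $U(1)=n-G(1)$ is an integer.

Round the partial sums of the coefficients of $U$ down to integers. This defines $\tilde U\in\mathbb Z[z]$ with $\tilde U(1)=U(1)$ and $\deg\tilde U\le\deg U$. It agrees with $U$ below degree $\ell_-$, and each of its coefficients differs from that of $U$ by less than one.

Put $\tilde X=G-P\tilde U$. Then $\tilde X-X$ is supported on $I$, with coefficients of modulus at most $\Vert P\Vert_1$. Consequently,

$$\tilde X\in\mathbb Z[z],\qquad\tilde X\ge H+S\ \text{ coefficientwise},\qquad\tilde X(1)=n,\qquad\tilde X(q)=\mu .$$

*Step 4: Assigning the exponents.* The polynomial $\tilde X$ lists $n$ exponents with total mass $\mu$. The heavy symbols take those listed by $H$.

The polynomials $S_i$ assign the light symbols fractionally to the remaining exponents, within the integer capacities $\tilde X-H$. Transportation polytopes with integer data have integer vertices. Hence there is an integral assignment with

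$$\sum_{i\text{ light}}t_ic_i\le\sum_{i\text{ light}}t_iS_i'(1).$$

The spare symbols take the exponents that are left. Their total probability is $O(n^{-1/2})$ and their exponents are $O(\log n)$. So they contribute at most $\eta/2$ to the divergence. Together with (13) and (14), this proves the lemma. ∎

*Proof of Proposition 4.* Take $N$ so large that also $\beta<1+\varepsilon$. By (1), it suffices to achieve error at most $\delta$ for all large $n$. Let $t_1$ be the largest target mass, and let $\theta$ be given by Lemma 5 for $G=1$ and $\eta=\delta/2$. If $t_1<\theta$, that lemma gives $\mathbb D(\mathbf t\Vert\mathbf p)\le\delta$.

Otherwise $q^c\le t_1<q^{c-1}$ for one of finitely many integers $c\ge1$. Set $p_1=q^c$. Apply Lemma 5 with $G=1-z^c$ and $\eta=\delta q^c$ to the conditional distribution of the other symbols. This gives $\mathbf p\in\mathcal L_n(\beta)$ with

$$\mathbb D(\mathbf t\Vert\mathbf p)\le\mathbb D_2(t_1\Vert q^c)+(1-t_1)\,\delta\,(1+q^c).$$

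The right-hand side is convex in $t_1$. At $t_1=q^c$ it equals $\delta(1-q^{2c})\le\delta$. At $t_1=q^{c-1}$ it equals $\delta$ if $c=1$. For $c>1$ it equals

$$\delta+(1-q^{c-1})\Big(\log\frac{1-q^{c-1}}{1-q^c}+\delta q^c\Big)\le\delta,$$

because the logarithm is at most $-(q^{c-1}-q^c)=-(\beta-1)q^c\le-\delta q^c$. Lemma 5 was used for only finitely many pairs $(G,\eta)$, so a single $n_0$ serves all targets. ∎
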